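\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\R}{\operatorname{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\pa}{\operatorname{par}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

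\begin{document}
\title{\sffamily Finite convergence of circumcentered methods for polyhedra:\\ nearly matching bounds on the number of reflections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
A polyhedron in $\RR^n$, defined by $m$ unknown inequalities, is accessible only through its reflector. We ask how many reflections are needed, in exact arithmetic, to find the best approximation point in its intersection with a given affine subspace. We construct a deterministic circumcentered method with memory that uses $O(mn\log(mn))$ reflections, whatever the angles between the constraints. We then prove that every deterministic method needs more than $mn/320$ reflections in the worst case when $n\ge6$ and $m\ge4n$. In this range the deterministic complexity is therefore $mn$, up to one logarithmic factor. The deterministic method may use exponential auxiliary computation. A randomized version uses, in expectation, $O(m(n+\log m))$ reflections, $O(m)$ explicit quadratic programs, and polynomially many other operations. In contrast, the usual circumcentered reflection method can take exponentially many steps, even when the affine subspace is a line.
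\end{abstract}

\section{Introduction}

In all that follows,
\[
\boxed{\ \HH\text{ is a real Hilbert space}\ }
\]
with inner product $\innp{\cdot,\cdot}$ and norm $\norm{\cdot}$. Let $U$ be a closed affine subspace, let $C$ be a nonempty polyhedron defined by at most $m\ge1$ linear inequalities, and let $x_0\in\HH$. We study the \emph{best approximation problem} of finding $\Pro_{C\cap U}x_0$. As is usual for reflection methods, the inequalities are not available. A method knows $U$, $x_0$ and $m$, and it may evaluate the reflector $\R_C=2\Pro_C-\Id$ at points of its choice. Each evaluation is counted as one \emph{reflection}. Arithmetic is exact.

The \emph{circumcenter} $CC(K)$ of a finite set $K$ is the point of $\aff K$ equidistant from all points of $K$, when it exists. Behling, Bello-Cruz and Santos introduced the circumcentered reflection method (CRM) in \cite{BCS18}, proved its one-step convergence for hyperplanes from generic initial points in \cite{BCS20}, and treated a convex set and an affine subspace in \cite{BCS21}. Our starting point is the work of Ouyang \cite{Oy}. By \cite[Theorem~5.14]{Oy}, for two hyperplanes or halfspaces a suitable CRM reaches the best approximation point or a feasible point within three steps. This bound does not involve the angle between the sets. One would like to know what replaces the number three for general polyhedra.

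Later results on finite convergence need further assumptions. Liao \cite{Liao} treats cones and polyhedra in the plane, and shows that the CRM need not terminate for polyhedral cones in $\RR^3$. The perturbed methods of \cite{BBILS,GBH} find a feasible point under Slater-type conditions. Pang's method, which keeps all supporting halfspaces, terminates when the sets are locally conic and $x_0$ minus the solution is interior to the normal cone \cite[Theorem~3.5]{Pang}; see also Boyd \cite{Boyd} on deepest cuts. For polyhedra given by separation oracles, the bounds for exact linear optimization in \cite{GLS} and \cite{DVZ} depend on an encoding length and on a condition number, respectively.

\emph{The aim of this paper is to determine how many reflections an exact solution costs in terms of the dimension and the number of inequalities alone.} The main results are as follows.
\begin{itemize}
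\item[\textbf{R1:}] For $\HH=\RR^n$, Theorem~\ref{t:upper} gives a deterministic circumcentered method that finds $\Pro_{C\cap U}x_0$, or detects that $C\cap U=\varnothing$, with $O(mn\log(mn))$ reflections. Its auxiliary computation may be exponential. A randomized version needs $O(m(n+\log m))$ reflections in expectation; apart from explicit quadratic programs, its expected auxiliary computation is polynomial. The theorem also covers several polyhedra.
\item[\textbf{R2:}] Theorem~\ref{t:lower} shows that, for $n\ge6$ and $m\ge4n$, every deterministic method needs more than $mn/320$ reflections in the worst case. Thus, although a reflection returns $n$ real numbers, on the order of one reflection per coefficient of $C$ is necessary.
\item[\textbf{R3:}] The methods in R1 reflect auxiliary points as well as the iterates. If only the iterates are reflected and all supporting halfspaces are kept, a consistent problem is solved within $m2^{m-1}$ steps (Theorem~\ref{t:finite}). However, this method and the CRM can both take exponentially many steps (Theorem~\ref{t:exp}).
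\end{itemize}

Section~\ref{s:aux} collects known facts. Sections~\ref{s:plain}, \ref{s:upper} and~\ref{s:lower} prove R3, R1 and R2, respectively.

Our notation follows \cite{BC}. The closed ball with center $x$ and radius $\rho$ is $\mathbf B[x;\rho]$, the linear subspace parallel to an affine subspace $A$ is $\pa A$, and $\dist(x,C)$ is the distance from $x$ to $C$. We write $\alpha^+:=\max\{\alpha,0\}$. Inside $O(\cdot)$, logarithms are understood to be at least $1$, and all implied constants are absolute. For $x\notin C$, set
\[
W_x:=\{y\in\HH : \innp{x-\Pro_Cx,\,y-\Pro_Cx}\le0\}.
\]

\section{Auxiliary results}\label{s:aux}

\subsection*{Projections}

\begin{fact}\label{f:proj}{\rm\cite{BC,Rock}}
Let $x\in\HH$ and $p\in C$. Then $p=\Pro_Cx$ if and only if $\innp{x-p,y-p}\le0$ for all $y\in C$. This holds if and only if $x-p$ is a nonnegative combination of outer normals of inequalities that are active at $p$, and these normals may be taken linearly independent. Moreover, for every $p\in C$,
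\begin{equation}\label{e:firm}
\norm{\Pro_Cx-p}^2\le\innp{x-p,\Pro_Cx-p},\qquad\text{so that}\qquad\norm{\Pro_Cx-p}\le\norm{x-p}.
\end{equation}
\end{fact}

In particular, if $x\notin C$, then $C\subseteq W_x$ and $x\notin W_x$.

\subsection*{Circumcenters}

\begin{fact}\label{f:crm}{\rm\cite{BCS21}, \cite[Proposition~4.4(i)--(ii)]{Oy}}
If $C\cap U\ne\varnothing$ and $x\in U\smallsetminus C$, then the CRM step from $x$ is
$CC(\{x,\R_Cx,\R_U\R_Cx\})=\Pro_{U\cap W_x}x$.
\end{fact}

\begin{fact}\label{f:cc}{\rm\cite[Proposition~4.8 and Corollary~5.1(i)]{Oy}}
Let $H_1,\dots,H_k$ be hyperplanes of $U$ with nonempty intersection $F$, and let $x\in U$. There is $y\in U\smallsetminus\bigcup_jH_j$ with $\Pro_Fy=\Pro_Fx$, and each such $y$ satisfies
$CC(\{y,\R_{H_1}y,\dots,\R_{H_k}y\})=\Pro_Fx$.
\end{fact}

\begin{remark}
The iterates of our methods have the form $\Pro_{U\cap Q}x_0$, where the polyhedron $Q$ is known explicitly. Such a point is the projection of $\Pro_Ux_0$ onto the intersection of the hyperplanes of $U$ that are active at it. By Fact~\ref{f:cc} it is a circumcenter, and in this sense the methods are circumcentered. Selecting the active hyperplanes is a quadratic program with explicit data. It requires no evaluation of $\R_C$.
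\end{remark}

\section{Methods that reflect only the iterates}\label{s:plain}

In this section, $C\cap U\neq\varnothing$ and $x_0\in U$. By Fact~\ref{f:crm}, the CRM uses only the latest supporting halfspace. Keeping all of them, as in \cite[Algorithm~3.1]{Pang}, gives the iteration
\begin{equation}\label{e:memory}
x_{k+1}:=\Pro_{U\cap W_{x_0}\cap\dots\cap W_{x_k}}x_0\qquad\text{as long as }x_k\notin C.
\end{equation}

\begin{theorem}\label{t:finite}
The iteration \eqref{e:memory} reaches $\Pro_{C\cap U}x_0$ in at most $m2^{m-1}$ steps.
\end{theorem}

\begin{proof}
Each iterate is the projection of $x_0$ onto a subset of $U$ that contains $C\cap U$. So an iterate in $C$ is the solution. For $x_k\notin C$, put $p_k:=\Pro_Cx_k$ and $r_k:=x_k-p_k$. By Fact~\ref{f:proj}, $r_k$ is a positive combination of linearly independent normals $(u_j)_{j\in J_k}$ that are active at $p_k$.

Fix $J$ and consider the indices $k$ with $J_k=J$. If $k<l$ are two of them, then $r_k\perp p_l-p_k$, whence
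$\innp{r_k,r_l}=\innp{r_k,x_l-p_k}\le0$.
Choose $w$ with $\innp{w,u_j}=1$ for $j\in J$, so that $\innp{w,r_k}>0$. A linear relation among these $r_k$ can be written as $v:=\sum_{k\in K}\alpha_kr_k=\sum_{l\in K'}\alpha_lr_l$, with $K,K'$ disjoint and all coefficients positive. Then $\norm v^2\le0$, and $\innp{w,v}=0$ forces $K=K'=\varnothing$. Hence these $r_k$ are linearly independent, and there are at most $|J|$ of them. Finally, $\sum_J|J|\le m2^{m-1}$.
\end{proof}

When $U$ is a line, the CRM is Newton's method for the distance function, as in the LP-Newton method \cite{FHYZ,LMS}. The next example uses a hyperbolic version of the folding construction of Ben-Tal and Nemirovski \cite{BN}.

\begin{theorem}\label{t:exp}
For every $s\ge1$ there are a polyhedron $C\subseteq\RR^{s+2}$ defined by $2s+1$ inequalities, a line $U$ meeting $C$, and $x_0\in U$ such that both the CRM and \eqref{e:memory} need at least $2^s$ steps to reach $C$.
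\end{theorem}

\begin{proof}
\textbf{Step 1: a polygon with a small lift.}
Put $N:=2^s$, $c:=(N-1)/2$ and $\theta_i:=2^{s-1-i}\ln2$ for $1\le i\le s$. Define affine functions of $(\mu,f,\zeta)\in\RR\times\RR\times\RR^s$ by $\alpha_0:=2^cf+2^{-c}$, $\beta_0:=2^cf-2^{-c}$, and
\[
\alpha_i:=\alpha_{i-1}\cosh\theta_i-\zeta_i\sinh\theta_i,\qquad
\beta_i:=\alpha_{i-1}\sinh\theta_i-\zeta_i\cosh\theta_i .
\]
Let $P$ be given by $\zeta_i\ge\pm\beta_{i-1}$ for $1\le i\le s$ and by $\alpha_s\ge2\mu$. Let $\Theta_i$ be the set of sums $\sum_{l>i}\pm\theta_l$, and put $g_i:=\min_{\theta\in\Theta_i}(\alpha_i\cosh\theta+\beta_i\sinh\theta)$. For $\theta\in\Theta_i$ we have $\theta_i+\theta>0$ and
\[
\alpha_i\cosh\theta+\beta_i\sinh\theta=\alpha_{i-1}\cosh(\theta_i+\theta)-\zeta_i\sinh(\theta_i+\theta).
\]
Since $\Theta_{i-1}=\pm(\theta_i+\Theta_i)$, it follows that $g_i\le g_{i-1}$ if $\zeta_i\ge|\beta_{i-1}|$, with equality if $\zeta_i=|\beta_{i-1}|$. Also $g_s=\alpha_s$ and $g_0=\min_{0\le k<N}(2^kf+2^{-k})$. Hence $(\mu,f)$ extends to a point of $P$ exactly when
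\[
f\ge F(\mu):=\max_{0\le k<N}\big(2^{1-k}\mu-4^{-k}\big).
\]
For $0\le k<N$, the function $F$ is differentiable at $2^{-k}$, with value $4^{-k}$ and slope $2^{1-k}$. So a Newton step for $F$ maps $2^{-k}$ to $2^{-k-1}$.

\textbf{Step 2: passing to distances.}
As $F(0)<0$, there is $\bar\zeta$ with $(0,0,\bar\zeta)\in P$. Set
\[
C_\varepsilon:=\{(\mu,\varepsilon f,\varepsilon^2(\zeta-\bar\zeta)) : (\mu,f,\zeta)\in P\},\qquad x_0:=(1,0,0),\qquad U:=\RR x_0 .
\]
Then $0\in C_\varepsilon\cap U$. The convex function $F_\varepsilon(\mu):=\dist(\mu x_0,C_\varepsilon)/\varepsilon$ satisfies
\[
F_\varepsilon(\mu)^2=\min_{(\mu',f,\zeta)\in P}\big(\varepsilon^{-2}(\mu-\mu')^2+f^2+\varepsilon^2\norm{\zeta-\bar\zeta}^2\big).
\]
Taking $\mu'=\mu$ and $f=F^+(\mu)$ gives $\limsup_{\varepsilon\downarrow0}F_\varepsilon\le F^+$. Since $F$ is $2$-Lipschitz, also $F^+\le(1+2\varepsilon)F_\varepsilon$. Thus $F_\varepsilon\to F^+$ pointwise.

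If $\mu>0$ and $x=\mu x_0\notin C_\varepsilon$, then $U\cap W_x=\{\nu x_0:\nu\le\mu-F_\varepsilon(\mu)/F_\varepsilon'(\mu)\}$. So both methods are Newton's method for $F_\varepsilon$. By \cite[Theorem~24.5]{Rock}, values and derivatives of $F_\varepsilon$ converge along any sequence tending to a point where $F^+$ is differentiable. By induction on $k<N$, the $k$th iterate tends to $2^{-k}x_0$ as $\varepsilon\downarrow0$, and the value of $F_\varepsilon$ there tends to $4^{-k}>0$. Take $C:=C_\varepsilon$ with $\varepsilon$ small.
\end{proof}

\section{A circumcentered method with probing}\label{s:upper}

The halfspace $W_x$ need not define a facet of $C$. We now use additional reflections to find a facet that is not yet known. Until Corollary~\ref{c:hilbert}, $\HH=\RR^n$.

\subsection*{Reaching an unexplored part of the boundary}

\begin{lemma}\label{l:aff}
With at most $2n+1$ reflections one can find $\aff C$ and a point in the relative interior of $C$.
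\end{lemma}

\begin{proof}
Put $p:=\Pro_C0$. We maintain a subspace $E$ spanned by vectors $q-p$ with $q\in C$ known, and a subspace $F\perp C-p$. Both start as $\{0\}$. While $E+F\ne\HH$, choose a unit vector $v\perp E+F$ and compute $\Pro_C(p\pm v)$. If both points equal $p$, then $v\perp C-p$, and we add $v$ to $F$. Otherwise one of them, say $q$, has $\innp{v,q-p}\ne0$ by \eqref{e:firm}, and we add $q-p$ to $E$. After $n$ steps, $\aff C=p+E$. The barycenter of $p$ and the points $q$ is relatively interior.
\end{proof}

Let $A:=\aff C$, let $d:=\dim A$, and let $\bar z$ be the relatively interior point just found. In this subsection and the next, balls, interiors, halfspaces and hyperplanes are taken relative to $A$. We keep a finite list of halfspaces $W_y$ with $y\in A\smallsetminus C$, and we denote their intersection by $Q$. For the empty list, $Q=A$. Thus $C\subseteq Q$ and $\bar z\in\inte Q$.

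\begin{lemma}\label{l:descent}
Given $x\in Q\smallsetminus C$, one can find, with at most $2d+1$ reflections, a point $x^*\in Q\smallsetminus C$ and its projection $\Pro_Cx^*$ such that $\Pro_Cx^*\in\inte Q$.
\end{lemma}

\begin{proof}
Put $p:=\Pro_Cx$ and suppose that $p\notin\inte Q$. Let $G$ be the intersection of the listed hyperplanes through $p$. Since $\bar z\notin G$, we may define
\[
r:=\frac{x-p}{\norm{x-p}},\qquad w:=\frac{\bar z-\Pro_G\bar z}{\norm{\bar z-\Pro_G\bar z}} .
\]
The outer normal $u$ of any listed hyperplane through $p$ satisfies $\innp{u,r}\le0$ and $\innp{u,w}<0$. Hence $r+w\ne0$, that is, $1+\innp{r,w}>0$. Choose $\tau>0$ such that $\mathbf B[p;2\tau]$ misses all other listed hyperplanes, and set
\[
x':=\begin{cases}p+\tau w,&\text{if }p+\tau w\notin C;\\ p+\tau(w+r),&\text{otherwise.}\end{cases}
\]
Then $x'\in Q$. Also $x'\notin C$; in the second case this follows from $\innp{r,x'-p}>0$. Two reflections suffice to find $x'$ and $p':=\Pro_Cx'$.

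We claim that $p'\notin G$. Otherwise $\innp{w,p'-p}=0$ and $\innp{r,p'-p}\le0$, so \eqref{e:firm} gives $p'=p$. Then $\innp{x'-p,y-p}\le0$ for all $y\in C$. This fails for $y=\bar z$ in the first case and for $y=p+\tau w$ in the second.

Since $\norm{p'-p}\le2\tau$, every listed hyperplane through $p'$ also passes through $p$. Their intersection, which is $A$ if there are none, therefore contains both $G$ and $p'$. So replacing $x$ by $x'$ raises $\dim G$. This can happen at most $d$ times.
\end{proof}

The next lemma finds a nearby interior point whose distance to the boundary is known up to a factor depending only on $d$. This is what keeps angles out of our bounds.

\begin{lemma}\label{l:ball}
Let $x^*\in A\smallsetminus C$, $p=\Pro_Cx^*$ and $\tau>0$ be given. With at most $2d$ reflections one can find $z\in\mathbf B[p;\tau]$, a unit vector $u\in\pa A$, and numbers $\rho,D>0$ such that
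\[
\mathbf B[z;\rho]\subseteq C\subseteq\{y:\innp{u,y-z}\le D\}\qquad\text{and}\qquad D\le\min\{\tau,6^d\rho\}.
\]
\end{lemma}

\begin{proof}
For $0\le k\le d$ we construct a $k$-dimensional subspace $E_k\subseteq\pa A$, a point $z_k$, a unit vector $u_k\in\pa A$, and numbers $\rho_k>0$ and $D_k$ such that
\[
\{z_k+b:b\in E_k,\ \norm b\le\rho_k\}\subseteq C\subseteq\{y:\innp{u_k,y-z_k}\le D_k\},\qquad D_k\le(6^k-1)\rho_k .
\]
Start with $z_0:=p$, $\rho_0:=\tau$, $u_0:=(x^*-p)/\norm{x^*-p}$ and $D_0:=0$.

Let $k<d$, and take a unit vector $v\in\pa A\cap E_k^\perp$. Because $\aff C=A$, the points $\Pro_C(z_k\pm\rho_kv)$ are not both $z_k$. After changing the sign of $v$ if necessary, $q:=\Pro_C(z_k+\rho_kv)\ne z_k$. By \eqref{e:firm}, we can write $q-z_k=a+he$, where $a\in E_k$, $e\perp E_k$, $\norm e=1$, $\norm a\le\rho_k$ and $0<h\le\rho_k$. Set
\[
E_{k+1}:=E_k+\RR e,\qquad z_{k+1}:=(z_k+q)/2,\qquad\rho_{k+1}:=h/6 .
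\]
Let $b\in E_k$ and $\beta\in\RR$ satisfy $\norm b,|\beta|\le h/6$. With $\lambda:=\frac12+\frac\beta h\in[\frac13,\frac23]$,
\[
z_{k+1}+b+\beta e=\lambda q+(1-\lambda)(z_k+b'),\qquad\text{where }b':=\frac{b-(\beta/h)a}{1-\lambda}\in E_k\text{ and }\norm{b'}\le\rho_k .
\]
This proves the first inclusion. For the second, put $r:=z_k+\rho_kv-q$.

\textbf{Case 1:} $r=0$. Then $h=\rho_k$. Take $u_{k+1}:=u_k$ and $D_{k+1}:=D_k+\rho_k/2\le(6^{k+1}-3)\rho_{k+1}$.

\textbf{Case 2:} $r\ne0$. Since $\Pro_{E_k}r=-a$, every $y\in C$ satisfies
\[
\innp{r,y-z_{k+1}}\le\innp{r,q-z_{k+1}}=\tfrac12\big(h\innp{r,e}-\norm a^2\big)\le\tfrac h2\norm r .
\]
Take $u_{k+1}:=r/\norm r$ and $D_{k+1}:=h/2=3\rho_{k+1}$.

Finally, both $\norm{z_d-p}$ and $D_d$ are at most $\sum_k\rho_k/2\le\tau$.
\end{proof}

\subsection*{Recovering a facet}

Fix $\delta:=1/(32m^3n^2)$ and an orthonormal basis of $\pa A$.

\begin{definition}[probe]
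A \emph{probe} from $x\in Q\smallsetminus C$ proceeds as follows. Find $p=\Pro_Cx^*\in\inte Q$ by Lemma~\ref{l:descent}. Choose $\tau>0$ with $\mathbf B[p;6\tau]\subseteq\inte Q$, and find $z,u,\rho,D$ by Lemma~\ref{l:ball}. Let $V\subseteq\pa A$ be the coordinate cube with center $u$ and side length $1/d$. Then perform one or more shots.

For $v\in V$ we have $\innp{u,v}\ge\frac12$ and $\norm v\le\frac32$, so that $z+\frac\rho2v\in C$ and $z+3Dv\notin C$. A \emph{shot} in direction $v$ bisects $[\rho/2,3D]$ at geometric means until it finds $t'<t\le(1+\delta)t'$ with $z+t'v\in C$ and $y:=z+tv\notin C$. We write $p_v:=\Pro_Cy$. At the end of the probe, the halfspace $W_y$ of each shot is added to the list.
\end{definition}

The endpoints of $[\rho/2,3D]$ have ratio at most $6^{d+1}$, so a shot takes $O(\log(d/\delta))=O(\log(mn))$ reflections. Moreover $\norm{p_v-z}\le\norm{y-z}\le5\tau$ and $\norm{y-p_v}\le(t-t')\norm v\le2\delta t$. Hence
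\begin{equation}\label{e:shot}
p_v\in\inte Q\qquad\text{and}\qquad\norm{v-(p_v-z)/t}\le2\delta .
\end{equation}

Let $H_1,\dots,H_{m'}$, where $m'\le m$, be the distinct facet hyperplanes of $C$ in $A$. Call a probe \emph{successful} if one of its points $p_v$ lies on exactly one $H_j$. Then $W_y$ is the corresponding facet halfspace, by Fact~\ref{f:proj}. By \eqref{e:shot}, it was not yet in the list. Therefore \emph{at most $m$ probes are successful}. In an unsuccessful probe, each $p_v$ lies in some $H_j\cap H_l$ with $j\ne l$, which has dimension at most $d-2$.

For an affine subspace $L\subseteq A$ with $0\le\dim L\le d-2$, fix a unit vector $u_L\in\pa A$ orthogonal to $L-z$. Say that $v$ \emph{grazes} $L$ if $|\innp{u_L,v}|\le2\delta$. By \eqref{e:shot}, $p_v\in L$ implies that $v$ grazes $L$. Some coordinate of $u_L$ has modulus at least $d^{-1/2}$. Conditioning on the other coordinates of $v$, we see that a uniformly distributed $v\in V$ grazes $L$ with probability at most $4\delta d^{3/2}$. Consequently,
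\begin{equation}\label{e:graze}
\operatorname{Prob}\big(v\text{ grazes one of at most }m^2\text{ given subspaces}\big)\le\frac1{8m}.
\end{equation}

The deterministic rule below adapts the weighted majority idea of Littlestone and Warmuth \cite{LW}.

\begin{proposition}\label{p:probe}
Consider a sequence of probes, each from a point of the current set $Q\smallsetminus C$.
\begin{enumerate}
\item If each probe has one shot, with an independent uniform direction, then the expected number of probes is at most $2m$. Each probe takes $O(n+\log m)$ reflections.
\item There is a deterministic rule, with $n$ shots per probe, for which the number of probes is at most $6m$. Each probe takes $O(n\log(mn))$ reflections.
\end{enumerate}
\end{proposition}

\begin{proof}
The costs follow from Lemmas~\ref{l:descent} and~\ref{l:ball} and the cost of a shot.

(i): Apply \eqref{e:graze} to the nonempty sets $H_j\cap H_l$. Conditionally on the past, each probe is successful with probability at least $1/2$. There are at most $m$ successes.

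(ii): Put $\theta:=1/(4m)$. A \emph{guess} is a tuple $(L_1,\dots,L_m)$, where each $L_j$ is empty or an affine subspace of $A$. A direction grazes the guess if it grazes some $L_j\cap L_l$, $j\ne l$, that is nonempty and of dimension at most $d-2$. We maintain a finite family of weighted guesses, with repetitions allowed. Initially it consists of $(\varnothing,\dots,\varnothing)$ with weight $1$.

For each shot, choose $v\in V$ such that the guesses grazed by $v$ carry at most the fraction $\theta/2$ of the total weight. Such a direction exists by \eqref{e:graze} and averaging. It can be found by inspecting a finite hyperplane arrangement. After the shot, replace the family by the following guesses:
\begin{itemize}
\item the grazed guesses, with unchanged weights;
\item for every guess and every $j$, the guess in which $L_j$ is replaced by $\aff(L_j\cup\{p_v\})$, with the weight multiplied by $\theta^2$.
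\end{itemize}
This multiplies the total weight by at most $\theta/2+m\theta^2\le\theta$. After the $n$ shots of a probe, add a copy of the family as it was before the probe, with all weights multiplied by $\theta^n$. Since $\theta\le1/4$, the total weight after $k$ probes is at most $(2\theta^n)^k\le\theta^{nk/2}$.

Call a guess \emph{correct} if $L_j\subseteq H_j$ for $j\le m'$ and $L_j=\varnothing$ for $j>m'$. We follow one correct guess through the process, beginning with the initial one. In a successful probe we pass to its copy. This costs a factor $\theta^n$ and happens at most $m$ times. In an unsuccessful probe, each shot has $p_v\in H_j\cap H_l$ for some $j\ne l$. If $p_v\in L_j\cap L_l$, then our guess is grazed and survives. Otherwise, say $p_v\notin L_j$, and we pass to the guess with $L_j$ enlarged, which is again correct. This costs a factor $\theta^2$ and happens at most $d\le n$ times for each $j$.

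The family thus always contains a guess of weight at least $\theta^{3mn}$. Hence $\theta^{3mn}\le\theta^{nk/2}$, that is, $k\le6m$.
\end{proof}

\subsection*{Finite convergence}

Let $C_1,\dots,C_\ell$ be nonempty polyhedra, each accessible through its own reflector. Suppose that $C_i$ is defined by at most $m_i\ge1$ inequalities, with $m_i$ known, and put $m:=\sum_im_i$. The \emph{circumcentered method with probing} sets $Q_i:=\aff C_i$, using Lemma~\ref{l:aff}, and repeats the following step.
\begin{quote}
If $K:=U\cap Q_1\cap\dots\cap Q_\ell$ is empty, report infeasibility. Otherwise put $x:=\Pro_Kx_0$. If $\R_{C_i}x=x$ for all $i$, return $x$. Otherwise choose $i$ with $x\notin C_i$, and shrink $Q_i$ by a probe of $C_i$ from $x$.
\end{quote}

\begin{theorem}\label{t:upper}
Let $\HH=\RR^n$. The circumcentered method with probing returns the projection of $x_0$ onto $U\cap C_1\cap\dots\cap C_\ell$, or correctly reports that this set is empty.
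\begin{enumerate}
\item With the deterministic rule, it takes at most $6m+1$ steps and $O(mn\log(mn)+m\ell)$ reflections.
\item With the randomized rule, it stops almost surely. In expectation it takes at most $2m+1$ steps and $O(m(n+\log m+\ell))$ reflections. Apart from one explicit quadratic program per step, the expected number of arithmetic operations, square roots and comparisons is polynomial in $m$ and $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
We always have $C_i\subseteq Q_i$, so both stopping rules are correct. Every step but the last contains a probe. Apply Proposition~\ref{p:probe} to each $C_i$, with $m_i$ in place of $m$, and sum over $i$. The initialization takes at most $\ell(2n+1)$ reflections, and the tests take at most $\ell$ per step. A randomized probe involves only linear algebra on the current list and on $O(n+\log m)$ further vectors.
\end{proof}

\begin{corollary}\label{c:hilbert}
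In an arbitrary real Hilbert space, with $\Pro_U$ available, the problem of Theorem~\ref{t:upper} can be solved deterministically with $O(m^3\log m)$ reflections.
\end{corollary}

\begin{proof}
Replace $x_0$ by $\Pro_Ux_0$ and translate, so that $x_0=0\in U$. Let $N$ be the span of the $m$ normals. The space $N+\Pro_UN$ has dimension at most $2m$ and is invariant under $\Pro_U$ and all $\Pro_{C_i}$. Let $E$ be the smallest $\Pro_U$-invariant subspace containing all points $\Pro_{C_i}0$. Run the method in $E$ for the sets $C_i\cap E$ and $U\cap E$. If $y\in E$ and $\Pro_{C_i}y\in E$, then $\Pro_{C_i}y=\Pro_{C_i\cap E}y$. If a projection leaves $E$, add it and its image under $\Pro_U$ to $E$, and restart. There are at most $2m$ restarts, and each run takes $O(m^2\log m)$ reflections.

In the last run, every equation and inequality defining $Q_i$ comes from a projection onto $C_i$ and has its normal in $E$. So $C_i\subseteq Q_i+E^\perp$. Since $\Pro_E$ and $\Pro_U$ commute, $U\cap\bigcap_i(Q_i+E^\perp)$ is the orthogonal sum $K+(U\cap E^\perp)$. Hence the answer is also correct in $\HH$.
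\end{proof}

\section{A lower bound for all deterministic methods}\label{s:lower}

A deterministic method chooses each query point, and finally its output, as an arbitrary function of $m$, $U$, $x_0$ and the earlier answers. We take the answers to be projections, which is equivalent to reflections.

We use a resisting oracle in the sense of Nemirovsky and Yudin \cite{NY}. First we show how one inequality can be made to disclose at most one coefficient per query. Then we show how to repeat this game at an average cost of $O(1)$ new inequalities.

\subsection*{Hiding the coefficients of one inequality}

Let $I$ be a finite set, and consider an orthogonal product $\RR^I\times Y$ of Euclidean spaces, with points $(\xi,v)$. Let $\varphi$ and $t$ be affine functions of $v$, and put $h_i:=\xi_i+\varphi$ for $i\in I$. Let $B_0$ be a polyhedron whose inequalities depend on $\xi$ only through $\sum_{i\in I}\xi_i$. For $M\in\RR^I$ with positive entries, set
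\[
B:=B_0\cap\{h_i\ge0\text{ for all }i\in I\},\qquad G_M:=\sum_{i\in I}M_ih_i-t,\qquad B(M):=B\cap\{G_M\le0\}.
\]
Assume that some point of $B$ has $t\ge0$ and $h_i=0$ for all $i\in I$.

\begin{lemma}\label{l:hide}
Let $\rho\ge22|I|^2$ and $c>0$, and suppose that $\norm{\nabla\varphi}\le1$ and $\norm{\nabla t}\le c/\rho$. Let $\varnothing\ne J\subseteq I$, and fix $M_l\in\left]0,c/\rho\right]$ for $l\in I\smallsetminus J$. For every point $q$, at least one of the following holds.
\begin{enumerate}
\item There is $i\in J$ such that $\Pro_{B(M)}q$ is the same for all $M$ with $M_i=c$ and $M_l\ge2c$ for $l\in J\smallsetminus\{i\}$.
\item $\Pro_{B(M)}q$ is the same for all $M$ with $0<M_l\le c/\rho$ for $l\in J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $i\in J$ for which the coordinate $q_i$ is largest. Put $J':=J\smallsetminus\{i\}$ and $G:=\sum_{l\notin J}M_lh_l+ch_i-t$. Let $p$ be the projection of $q$ onto the nonempty polyhedron $B\cap\{G\le0\}\cap\{h_l=0\text{ for }l\in J'\}$, and put $h:=h_i(p)\ge0$. By Fact~\ref{f:proj},
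\begin{equation}\label{e:kkt}
q-p=\nu+\lambda\nabla G-\sum_{l\notin J'}\mu_l\nabla h_l+\sum_{l\in J'}f_l\nabla h_l .
\end{equation}
Here $\nu$ is normal to $B_0$ at $p$, the $f_l$ are real, and the multipliers $\lambda,\mu_l\ge0$ vanish for inactive inequalities. All $\xi$-coordinates of $\nu$ are equal, and $p_i-p_l=h$ for $l\in J'$. Comparing the coordinates $i$ and $l$ in \eqref{e:kkt} gives
\[
f_l=q_l-q_i+h+\lambda c-\mu_i\le h+\lambda c\qquad(l\in J').
\]

\textbf{Case 1:} $h\le\lambda c$. Let $M$ be as in (i). Then $G_M(p)=G(p)$, and $f_l\le\lambda M_l$ for $l\in J'$. Substitute $\nabla G=\nabla G_M-\sum_{l\in J'}M_l\nabla h_l$ in \eqref{e:kkt}. The result is the optimality condition for $p=\Pro_{B(M)}q$. So (i) holds.

\textbf{Case 2:} $h>\lambda c$. By \eqref{e:kkt}, the point $q':=q-\lambda\nabla G-\sum_{l\in J'}f_l^+\nabla h_l$ satisfies $\Pro_Bq'=p$. Since $\norm{\nabla h_l}\le2$ and $\norm{\nabla G}\le3|I|c$,
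\[
\norm{\Pro_Bq-p}\le\norm{q-q'}\le3|I|h+4|I|h=7|I|h .
\]
Let $M$ be as in (ii). Then $G_M(p)\le-(c-c/\rho)h$ and $\norm{\nabla G_M}\le3|I|c/\rho$. Therefore
\[
G_M(\Pro_Bq)\le ch\Big(\frac{1+21|I|^2}{\rho}-1\Big)\le0 .
\]
Hence $\Pro_{B(M)}q=\Pro_Bq$, and (ii) holds.
\end{proof}

\subsection*{Repeating the game}

\begin{theorem}\label{t:lower}
Let $n\ge6$ and $m\ge4n$. There are a linear subspace $U\subseteq\RR^n$ and a point $x_0\in U$ with the following property. Every deterministic method that uses at most $mn/320$ reflections fails to output $\Pro_{C\cap U}x_0$ for some polyhedron $C$ that is defined by at most $m$ inequalities and meets $U$.
\end{theorem}

\begin{proof}
Put $r:=\lfloor n/3\rfloor-1\ge n/8$ and $k:=\lfloor m/20\rfloor\ge m/40$. We answer $kr\ge mn/320$ queries, in $k$ stages of $r$ queries each. It suffices to work in dimension $3r+3\le n$, since further coordinates can be left unconstrained. Points are written
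\[
(\xi,s,\eta)\in\RR^{2r+1}\times\RR^{r+1}\times\RR,\qquad\norm{(\xi,s,\eta)}^2:=|\xi|^2+L^2(|s|^2+\eta^2),
\]
where $|\cdot|$ is the standard norm. This space is isometric to standard Euclidean space. Let $U:=\{\xi=0\}$ and $x_0:=(0,0,-R)$. The large numbers $L$ and $R$ will depend only on $r$ and $k$. In this proof, gradients of functions of $s$ refer to $|\cdot|$. With respect to $\norm{\cdot}$, their norms are smaller by the factor $L$.

For orthonormal coordinates $\xi_0,\dots,\xi_{2r}$ of $\RR^{2r+1}$, let
\[
\Delta:=\Big\{\xi:|\xi_0|\le1,\ \ \xi_1,\dots,\xi_{2r}\ge-1,\ \ \textstyle\sum_{i=1}^{2r}\xi_i\le1\Big\}.
\]
It contains the ball of radius $1/(2r)$ about $0$ and lies in the ball of radius $4r+2$. Put $\rho:=88r^2$ and $D:=2(r+1)$.

\medskip
\textbf{Step 1: the invariant.}
A stage starts with the following data: a polyhedron $P$; orthonormal coordinates for $\xi$; a set $I\subseteq\{1,\dots,2r\}$ with $|I|>r$; affine functions $t,\varphi$ of $s$; numbers $w,\delta\in\left]0,1\right]$; and an affine function
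\[
\Lambda(\xi,s)=\gamma+\innp{g,\xi}+\kappa t(s),\qquad\gamma\ge0,\ \kappa>0 .
\]
They satisfy these conditions.
\begin{itemize}
\item[(a)] On $P$ we have $t\ge0$, $\varphi\ge w$, $\xi\in\varphi(s)\Delta$ and $\eta\ge\Lambda$. All earlier answers lie in $P\cap\{t\ge1\}$.
\item[(b)] $P\cap\{t\le1\}=\{(\xi,s,\eta):s\in S,\ \xi\in\varphi(s)\Delta,\ \eta\ge\Psi(\xi,s)\}$. Here $S$ is a polyhedron on which $w\le\varphi\le2w$, and $\Psi$ is a maximum of finitely many affine functions that do not involve $(\xi_i)_{i\in I}$.
\item[(c)] $\Psi(\xi,s)=\Lambda(\xi,s)$ whenever $s\in S$ and $|\xi|\le\delta$. In particular, $g_i=0$ for $i\in I$.
\item[(d)] There is $\bar s$ with $t(\bar s)=0$ and $\{s:|s-\bar s|\le\delta,\ t(s)\ge0\}\subseteq S$. Moreover $1\le|\nabla t|\le1/\delta$ and $|\nabla\varphi|\le1/\delta$.
\end{itemize}
For the first stage, take $S=S_0:=[0,1]\times[-1,1]^r$, $t=\Lambda=\Psi:=s_1$, $\varphi=w=\delta:=1$, $\bar s:=0$, $I:=\{1,\dots,2r\}$, and
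$P:=\{s\in S_0,\ \xi\in\Delta,\ \eta\ge s_1\}$.
This uses $4r+6$ inequalities. Later polyhedra are subsets of this one. So their points have $|\xi|\le4r+2$ and $s\in S_0$, and $S_0$ has diameter at most $D$. By (b) and (d), $|t|\le D/\delta$ and $\varphi\le2+D/\delta$ on $S_0$.

\medskip
\textbf{Step 2: answering $r$ queries.}
Put $h_i:=\xi_i+\varphi$ and
\[
C(M):=P\cap\Big\{\textstyle\sum_{i\in I}M_ih_i\le t\Big\}.
\]
On $P$ we have $h_i\ge0$ and $\sum_{i\in I}h_i\le3r\varphi$. Choose $b>0$, depending only on $r$ and $\delta$, such that
\begin{equation}\label{e:b}
3rb(2+D/\delta)<1\qquad\text{and}\qquad12rb\le\frac{\delta}{4(D+1)}.
\end{equation}
If all $M_i\le b$, then the new inequality is strict on $P\cap\{t\ge1\}$. In particular, $C(M)$ contains the earlier answers.

By (b), $B:=P\cap\{t\le1\}$ has the form required for Lemma~\ref{l:hide}, and $B(M)=C(M)\cap\{t\le1\}$. Suppose that $p=\Pro_{B(M)}q$ is the same for a set of such vectors $M$. Then so is $\Pro_{C(M)}q$. Indeed, if $t(p)<1$, then $\Pro_{C(M)}q=p$ by convexity. Otherwise $t\ge1$ at $\Pro_{C(M)}q$, so the new inequality is inactive there and $\Pro_{C(M)}q=\Pro_Pq$.

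We keep a set $J\subseteq I$ of hidden indices and an interval $[a,a\sigma]$. The entries $M_l$ with $l\notin J$ are fixed and at most $a$. All answers of this stage are correct for every choice of the hidden entries in $[a,a\sigma]$. Initially $J:=I$, $\sigma:=\rho^{4^r}$ and $a:=b/\sigma$. We require that
\begin{equation}\label{e:L}
L\ge\frac{\rho^{4^r}}{b\,\delta},
\end{equation}
which gives the gradient bounds in Lemma~\ref{l:hide}.

Given a query, apply the lemma with $c:=a\sigma^{1/2}$. In case (i), fix $M_i:=c$, remove $i$ from $J$, and replace the interval by $[a\sigma^{3/4},a\sigma]$. In case (ii), replace it by $[a,a\sigma^{1/4}]$. In both cases, return the common projection. This is legitimate because $\sigma^{1/4}\ge\rho$ at each of the $r$ queries.

After $r$ queries the interval has the form $[a,a\rho]$, and some index $i$ is still hidden. Let $M$ have all hidden entries equal to $a$. Let $\widehat M$ be obtained from $M$ by raising the entry $i$ to $a\rho$. All answers so far lie in both $C(M)$ and $C(\widehat M)$. With $\tau:=12rwa$, we have
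\begin{equation}\label{e:two}
\sum_{l\in I}M_lh_l\le\frac\tau2\ \text{ on }P\cap\{t\le1\},\qquad\qquad t\ge a\rho(\xi_i+w)\ \text{ on }C(\widehat M).
\end{equation}
Also $\tau\le\rho\tau\le\delta/(4(D+1))$ by \eqref{e:b}.

\medskip
\textbf{Step 3: preparing the next stage.}
The $s$-components of the $r$ new answers span an affine subspace of dimension at most $r-1$ in $\RR^{r+1}$. So there is a unit vector $e\perp\nabla t$ such that $\innp{e,s-\bar s}$ is constant on them. Choose its sign so that this constant is nonpositive. For a large number $K\ge1$, specified below, put
\[
t':=K\Big(\frac\delta4-\innp{e,s-\bar s}+Dt\Big),\qquad
\bar s':=\bar s+\Big(\frac\delta4+D\tau\Big)e+\frac{\tau\nabla t}{|\nabla t|^2}.
\]
Then $t'\ge K\delta/4$ at all answers. For the new ones this follows from $t\ge0$, and for the older ones from $t\ge1$. Furthermore,
\begin{equation}\label{e:center}
t(\bar s')=\tau,\qquad t'(\bar s')=0,\qquad|\bar s'-\bar s|\le\delta/2,\qquad1\le|\nabla t'|\le K(1+D/\delta).
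\end{equation}
Put $\kappa':=\kappa a\rho w/(2KD(1+D/\delta))$, so that $\kappa't'\le\kappa a\rho w/2$ on $S_0$. Define
\[
\Lambda':=\gamma+\innp{g,\xi}+\kappa a\rho\Big(\xi_i+\frac w2\Big)+\kappa't',\qquad
P':=C(M)\cap\Big\{t'\ge0,\ \ |t-\tau|\le\frac\tau4(1+t'),\ \ \eta\ge\Lambda'\Big\}.
\]
This adds five inequalities to those of $P$. By the second part of \eqref{e:two}, all answers satisfy $\eta\ge\Lambda\ge\Lambda'$. If $K$ is large in terms of $r$, $\delta$ and $\tau$, they therefore lie in $P'\cap\{t'\ge1\}$. This is (a).

Let $S':=S\cap\{0\le t'\le1,\ |t-\tau|\le\tau(1+t')/4\}$. The inequalities in braces imply $\tau/2\le t\le3\tau/2\le1$. By the first part of \eqref{e:two}, they make the inequality with coefficients $M$ redundant. So (b) holds for $P'$ and $t'$, with $S'$, the same $\varphi$, $\Psi':=\max\{\Psi,\Lambda'\}$ and $I':=I\smallsetminus\{i\}$. For $s\in S'$ and $|\xi|\le\min\{\delta,w/4\}$,
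\begin{equation}\label{e:dom}
\Lambda'-\Psi=\Lambda'-\Lambda\ge\kappa\Big(\frac{a\rho w}4-\frac{3\tau}2\Big)\ge0 ,
\end{equation}
because $\rho\ge72r$. By \eqref{e:center} and \eqref{e:dom}, conditions (c) and (d) hold with a number $\delta'>0$ that depends only on $r,\delta,w,\tau$ and $K$.

If $|I'|>r$, the next stage can begin. If $|I'|=r$, we also renew the coordinates. Choose orthonormal coordinates in which $\Lambda'$ depends on $\xi$ only through the coordinate with index $0$, and let $\Delta'$ be the corresponding copy of $\Delta$. Put
\[
w':=\frac{\min\{\delta,w/(4r)\}}{2(4r+2)},\qquad\varphi':=w'(1+t'),
\]
and add to $P'$ the $2r+3$ inequalities expressing $\xi\in\varphi'(s)\Delta'$. All answers satisfy them, provided that $K$ was also chosen large in terms of $w'$. Where $0\le t'\le1$, they imply $|\xi|\le\min\{\delta,w/(4r)\}$. On $S'$ this gives $\xi\in\varphi(s)\Delta$ and \eqref{e:dom}. Hence
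\[
P'\cap\{t'\le1\}=\{s\in S',\ \xi\in\varphi'(s)\Delta',\ \eta\ge\Lambda'\}.
\]
The invariant now holds with $\varphi'$, $w'$, $\Psi':=\Lambda'$ and $I':=\{1,\dots,2r\}$. This renewal occurs once every $r$ stages.

\medskip
\textbf{Step 4: conclusion.}
Stop after Step~2 of stage $k$. The polyhedra $C(M)$ and $C(\widehat M)$ are defined by at most
\[
4r+6+5k+(2r+3)k/r\le4r+6+10k\le m
\]
inequalities. Each answer from an earlier stage is the projection of its query onto a superset of these two polyhedra, and it lies in both. Hence all $kr$ answers are correct for both polyhedra, and the method gives the same output for them.

By (d), $S$ contains a point with $t=\tau$ and a point with $t=\rho\tau$. By (b), (c) and \eqref{e:two}, the first yields a point of $C(M)\cap U$ with $\eta=\gamma+\kappa\tau$. Since $\widehat M\le\rho M$, the second yields a point of $C(\widehat M)\cap U$. On $C(\widehat M)\cap U$ we have $t\ge a\rho w\ge2\tau$, so $\eta\ge\gamma+2\kappa\tau$. Thus
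\[
\dist(x_0,C(\widehat M)\cap U)^2-\dist(x_0,C(M)\cap U)^2\ge L^2(2R\kappa\tau-D^2).
\]
If $R>D^2/(2\kappa\tau)$, the two best approximation points differ, and the method fails for one of the polyhedra.

It remains to fix $L$ and $R$ before the first query. In each stage, $b$ is a function of $r$ and $\delta$, and the final $a$ is one of at most $2^r$ numbers determined by $b$. The numbers $\tau,w',K,\kappa',\delta'$ are chosen, in this order, as functions of $r,\delta,w,\kappa$ and $a$ alone. So over all $k$ stages these numbers range over a finite set that depends only on $r$ and $k$. We may therefore choose $L$ and $R$ so that \eqref{e:L} and $R>D^2/(2\kappa\tau)$ hold in all cases.
\end{proof}

We close by combining the two bounds.

\begin{theorem}
Let $q(m,n)$ be the least worst-case number of reflections with which a deterministic method finds $\Pro_{C\cap U}x_0$, over all affine subspaces $U\subseteq\RR^n$, all $x_0$, and all polyhedra $C$ that meet $U$ and are defined by at most $m$ inequalities. There is an absolute constant $c$ such that, for $n\ge6$ and $m\ge4n$,
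\[
\frac{mn}{320}<q(m,n)\le c\,mn\log m .
\]
The upper bound is achieved by the circumcentered method with probing.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{t:lower}, and Theorem~\ref{t:upper}(i) with $\ell=1$.
\end{proof}

\begin{remark}
The adversary in Theorem~\ref{t:lower} orders the hidden coefficients in response to the queries, so the proof does not apply to randomized methods. We do not know whether they can use $o(mn)$ reflections, nor whether the logarithm in the deterministic bound is necessary.
\end{remark}

\end{document}
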